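\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\err}{err}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Stability and Instability of the Joint S\&P 500/VIX\\ Martingale Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

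\begin{document}
\maketitle

\begin{abstract}
Model-free price bounds computed from two smiles of a single asset are continuous in these smiles. We ask whether this remains true when VIX options join the calibration instruments. In general it does not. We construct an irreducible market with smooth densities in which a price interval collapses to a point when one smile is changed at arbitrarily remote strikes.

We then prove stability, for any number of consecutive monthly expiries and for continuous convex weak costs, at every irreducible market which satisfies explicit tail conditions: each S\&P 500 marginal has heavier wings than the preceding S\&P 500 and VIX marginals, and the VIX is rarely close to zero. The Heston model with correlation in $(-1,0]$ satisfies these assumptions. Under the same assumptions, almost calibrated models can be calibrated exactly by a change which is small in total variation, and a monotonicity principle holds.
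\end{abstract}

\section{Introduction}

\subsection{Overview}

Martingale optimal transport (MOT) computes the range of prices of a claim over all models that fit the observed smiles. Smiles are interpolated and extrapolated from finitely many quotes, so these bounds are useful only if they are continuous in the marginals. For one asset and two dates they always are. This is due to Backhoff-Veraguas and Pammer \cite{BP} and Wiesel \cite{Wi} for linear costs. Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMPa,BJMP} proved it for weak costs and deduced the stability of the superreplication price of VIX futures from \cite{GMN}. Jourdain and Pammer \cite{JP} treated the subreplication price. For two assets with prescribed joint laws, stability fails \cite{BJ}.

In these results the VIX is the object to be priced. However, VIX options are liquid, and the joint calibration problem of De Marco and Henry-Labord\`ere \cite{DH} and Guyon \cite{Gu} takes them as input. There is still a single asset, and every prescribed law is one-dimensional. But one of them is now the law of a conditional expectation. The purpose of this article is to find out whether stability survives.

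The answer depends on the wings. Corridors of strikes compete for the large values of the VIX, and a deficit in one corridor can be passed on to a more distant one. If this goes on indefinitely, an arbitrarily remote change of the smile can alter prices at fixed strikes (Theorem \ref{thm:inst}). If the wings grow with the maturity, as they do in the Heston model, this cannot happen (Theorem \ref{thm:stab}).

For MOT in $\R^d$, stability has recently been obtained under various non-degeneracy conditions \cite{BHP,Er,MW}; see also \cite{CMS}. There the law of the conditioning variable is prescribed. Here that law is the joint law of the S\&P 500 and the VIX, which is an unknown of the problem and the source of the instability. Sensitivities of an entropic version of the joint problem on a finite grid are studied in \cite{Che}.

\subsection{Framework and main result}

Let $I=(0,\infty)$ and $f(x)=x+|\ln x|\ge1$. As in \cite{BJMP}, $\mathcal P_f(I)$ is the space of probability measures on $I$ which integrate $f$, equipped with weak convergence together with convergence of the integrals of $f$.

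Let $0<T_1<\dots<T_{n+1}$ be dates spaced $\tau=30$ days apart. We write $S_i$ for the S\&P 500 at $T_i$, and set $V_i=\frac\tau2\mathrm{VIX}_{T_i}^2$ and
\[
Z=(S_1,V_1,\dots,S_n,V_n,S_{n+1}),\qquad Z_{[i]}=(S_1,V_1,\dots,S_i,V_i).
\]
A \emph{market} is a vector $\m=(\mu_1,\lambda_1,\dots,\mu_n,\lambda_n,\mu_{n+1})$ with $\mu_i\in\mathcal P_f(I)$ and $\lambda_i$ in the Wasserstein space $\mathcal P^1(\R_+)$. Markets carry the product topology. The set $\mathcal M(\m)$ of \emph{calibrated models} consists of the laws of $Z$ with one-dimensional marginals $\m$ under which
\begin{equation}\label{eq:constraints}
\E[S_{i+1}\mid Z_{[i]}]=S_i,\qquad \E[\ln S_{i+1}\mid Z_{[i]}]=\ln S_i-V_i,\qquad 1\le i\le n.
\end{equation}
We call $\m$ \emph{consistent} if $\mathcal M(\m)\neq\emptyset$.

An \emph{admissible cost} is a family $C$ of continuous functions $C_i\colon(I\times\R_+)^i\times\mathcal P_f(I)\to\R$ which are convex in the measure argument and satisfy $|C_i(z,p)|\le K\big(\sum_{j\le i}(f(s_j)+v_j)+p(f)\big)$ for some constant $K$. We consider
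\[
P_C(\m)=\inf_{\pi\in\mathcal M(\m)}\ \sum_{i=1}^n\E_\pi\big[C_i\big(Z_{[i]},\mathcal L(S_{i+1}\mid Z_{[i]})\big)\big],
\]
where $\mathcal L$ denotes the (conditional) law. This includes, up to sign, the lower and upper prices of every continuous claim $\Phi(Z)$ with the corresponding growth.

Our assumptions concern one period at a time. For one period we write $(\mu,\lambda,\nu)$ for the market and $(X,V,Y)$ for the coordinates. A \emph{corridor} is a non-empty open interval $(l,r)\subsetneq I$.

\begin{definition}[Irreducibility]
The triple $(\mu,\lambda,\nu)$ is \emph{irreducible} if for every corridor $(l,r)$ there is a calibrated model under which, with positive probability, $\mathcal L(Y\mid X,V)$ charges both $(l,r)$ and $I\setminus[l,r]$.
\end{definition}

It suffices that the conditional laws have full support under one calibrated model. Conversely, irreducibility implies that $\nu$ has full support.

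\begin{definition}[Dominant wings]
The triple $(\mu,\lambda,\nu)$ has \emph{dominant wings} if the following hold.
\begin{enumerate}[label=(W\arabic*)]
\item For every $\eps>0$ we have $\mu\le\eps\nu$ outside a compact subset of $I$.
\item For some $q>1$, as $s\to\infty$,
\[
\PP(q\ln X>s)=o\big(\PP(\ln Y>s)\big),\qquad \PP(q\ln X<-s)+\PP(qV>s)=o\big(\PP(\ln Y<-s)\big).
\]
\item Either $\lambda([0,v_*])=0$ for some $v_*>0$, or $\lambda([0,v])=o(\sqrt v)$ as $v\to0$ and $\nu$ dominates a positive multiple of Lebesgue measure on each compact subset of $I$.
\end{enumerate}
A market is \emph{regular} if each triple $(\mu_i,\lambda_i,\mu_{i+1})$ is irreducible and has dominant wings.
\end{definition}

\begin{theorem}[Stability]\label{thm:stab}
Let $\m$ be a regular market, let $\m^k$ be consistent markets converging to $\m$, and let $C$ be an admissible cost. Then
\[
\lim_{k\to\infty}P_C(\m^k)=P_C(\m).
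\]
The infima are attained, and every weak accumulation point of minimisers for $\m^k$ is a minimiser for $\m$.
\end{theorem}

Only consistency is required of the markets $\m^k$. They may be discrete, they may lie on the boundary of the consistent set, and they need not satisfy any of (W1)--(W3). The theorem follows from two stronger statements in Section \ref{sec:comp}. Almost calibrated models are close in total variation to calibrated ones (Theorem \ref{thm:repair}), and every model calibrated to $\m$ is an adapted limit of models calibrated to $\m^k$ (Theorem \ref{thm:approx}).

\subsection{The Heston model}

Consider $dS_t=S_t\sqrt{u_t}\,dW_t$ and $du_t=\kappa(\bar u-u_t)\,dt+\sigma\sqrt{u_t}\,dW'_t$. Here $S_0,u_0,\kappa,\bar u,\sigma>0$, and the Brownian motions $W,W'$ have correlation $\varrho$.

\begin{corollary}[Stability at Heston smiles]\label{cor:heston}
If $-1<\varrho\le0$, the market generated by the Heston model is regular for all $T_1>0$ and $n\ge1$. Hence Theorem \ref{thm:stab} applies to it.
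\end{corollary}

\subsection{Instability}

Smoothness and irreducibility cannot replace the condition on the wings.

\begin{theorem}[Instability]\label{thm:inst}
There exist an irreducible triple $(\mu,\lambda,\nu)$ which satisfies (W2) and (W3), consistent triples $(\mu,\lambda,\nu^k)$ converging to it, and a continuous claim $\Phi(X,V)$ with values in $[0,1]$, such that:
\begin{enumerate}[(a)]
\item all these measures have $C^\infty$ densities, and the density of $\nu$ is positive on $I$;
\item $\nu^k=\nu$ on $(0,k]$;
\item $\E[\Phi]=0$ under every model calibrated to $(\mu,\lambda,\nu^k)$, whereas the values of $\E[\Phi]$ over the models calibrated to $(\mu,\lambda,\nu)$ form an interval $[0,c]$ with $c>0$.
\end{enumerate}
\end{theorem}

The two markets agree on all VIX options, on all S\&P 500 options expiring at $T_1$, on the log-contract, and on all calls and puts expiring at $T_2$ with strike at most $k$. The claim is a capped product of a put on $X$ and a call on $V$. If the VIX smile is ignored, price bounds do converge along the same sequence, by \cite{BJMP}.

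So (W1) cannot be dropped from Theorem \ref{thm:stab}. Neither can irreducibility, see Remark \ref{rem:atoms}. Our conditions are sufficient ones: we do not characterise all points of stability, and we give no rates.

\subsection{Monotonicity principle}

Let $n=1$. Consider a Borel set $\Gamma$ of triples $(x,v,p)$ with $p\in\mathcal P_f(I)$, $\int y\,p(dy)=x$ and $\int\ln y\,p(dy)=\ln x-v$. We call it \emph{$C$-monotone} if any finitely many points $(x_j,v_j,p_j)\in\Gamma$ satisfy
\[
\frac1N\sum_{j=1}^NC(x_j,v_j,p_j)\le P_C\Big(\frac1N\sum_{j=1}^N\delta_{x_j},\ \frac1N\sum_{j=1}^N\delta_{v_j},\ \frac1N\sum_{j=1}^Np_j\Big).
\]

\begin{corollary}[Sufficiency]\label{cor:mono}
Let $(\mu,\lambda,\nu)$ be regular, $C$ be admissible and $\Gamma$ be $C$-monotone. A calibrated model under which $(X,V,\mathcal L(Y\mid X,V))\in\Gamma$ almost surely is optimal. For the triple of Theorem \ref{thm:inst} and $C=-\Phi$, this conclusion fails.
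\end{corollary}

\subsection{Organization of the paper}

Section \ref{sec:comp} introduces the corridor inequalities and states the stability results in their strongest form. Section \ref{sec:proofs} contains the proofs. The Appendix proves a Strassen-type criterion and the estimates which use (W1)--(W3).

\section{Notation and comprehensive stability result}\label{sec:comp}

\subsection{Notation}

Set $\gamma(y)=(y,\ln y)$ and $w(x,v)=(x,\ln x-v)$. For one period, \eqref{eq:constraints} reads $\E[\gamma(Y)\mid X,V]=w(X,V)$. We use the words \emph{model} and \emph{consistent} also for finite measures of any mass. Sums of models are models, and so are restrictions of a model to events determined by $(X,V)$.

A triple of finite measures is \emph{balanced} if the masses agree, $\int x\,d\mu=\int y\,d\nu$ and $\int\ln x\,d\mu-\int v\,d\lambda=\int\ln y\,d\nu$. Consistent triples are balanced. We write $\Pi(\mu,\lambda)$ for the set of couplings and $\|\cdot\|$ for the total variation norm.

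Convergence of finite measures always means weak convergence together with convergence of the integrals of $f(x)$, $v$ and $f(y)$, as applicable. These functions are then uniformly integrable. In particular, measures whose marginals are dominated by convergent sequences have convergent subsequences. The integrals of these functions against such measures are uniformly small when the masses are small.

\subsection{Corridor inequalities}

We identify the set of corridors with $\mathcal A=\{(l,r):0\le l<r\le\infty\}\setminus\{(0,\infty)\}$. Let $\mathcal A_\circ$ be the subset where $0<l<r<\infty$. For $(l,r)\in\mathcal A_\circ$ put
\[
a=\frac{\ln(r/l)}{r-l},\qquad t_{l,r}(x)=\ln\frac xl-a(x-l),\qquad g_{l,r}(x,v)=\frac{t_{l,r}(x)-v}{1+a}.
\]
The function $t_{l,r}$ is strictly concave and vanishes at $l$ and $r$. For $l<x<r$, $t_{l,r}(x)$ is the value of $V$ when $X=x$ is sent to $\{l,r\}$. We also set $g_{0,r}(x,v)=r-x$ and $g_{l,\infty}(x,v)=\ln(x/l)-v$. We often omit the indices.

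Each $g_{l,r}$ is an affine function of $w(x,v)$, with coefficients that are continuous on $\mathcal A$. Moreover $g_{l,r}(\cdot,0)$ is positive on $(l,r)$ and negative outside $[l,r]$. For a measure $\eta$ on $I\times\R_+$ define
\[
G_{l,r}(\eta,\nu)=\int g_{l,r}(y,0)^+\,\nu(dy)-\int g_{l,r}^+\,d\eta .
\]
This is jointly continuous in $(l,r)$, $\eta$ and $\nu$. If the marginals of $\eta$ form a balanced triple with $\nu$, both positive parts may be replaced by negative parts.

If $\eta$ and $\nu$ are the laws of $(X,V)$ and $Y$ under a model, Jensen's inequality gives $G_{l,r}(\eta,\nu)\ge0$. Equality holds exactly when almost no conditional law of $Y$ charges both $(l,r)$ and $I\setminus[l,r]$. These inequalities are also sufficient, as we show in the Appendix.

\begin{proposition}\label{prop:criterion}
Let $(\mu,\lambda,\nu)$ be balanced and $\eta\in\Pi(\mu,\lambda)$. If $G_{l,r}(\eta,\nu)\ge0$ on $\mathcal A_\circ$, there is a model under which $(X,V)$ has law $\eta$ and $Y$ has law $\nu$.
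\end{proposition}

\subsection{Stability}

For any law $\pi$ of $Z$ whose marginals form a market, we measure the violation of \eqref{eq:constraints} by
\[
\err(\pi)=\sum_{i=1}^n\E_\pi\big|\E_\pi[\gamma(S_{i+1})\mid Z_{[i]}]-w(S_i,V_i)\big|.
\]

\begin{theorem}[Exact calibration]\label{thm:repair}
Let $\m$ be regular and let $\m^k$ be consistent markets converging to $\m$. Let $\tilde\pi^k$ be laws with marginals $\m^k$ and $\err(\tilde\pi^k)\to0$. Then there are $\pi^k\in\mathcal M(\m^k)$ with $\|\pi^k-\tilde\pi^k\|\to0$.
\end{theorem}

\begin{theorem}[Approximation]\label{thm:approx}
Let $\m$ be regular, let $\m^k$ be consistent markets converging to $\m$, and let $\pi\in\mathcal M(\m)$. On some probability space there are $Z\sim\pi$ and $Z^k$ with $\mathcal L(Z^k)\in\mathcal M(\m^k)$ such that, in probability,
\[
Z^k\to Z\qquad\text{and}\qquad\mathcal L(Z^k\mid Z^k_{[i]})\to\mathcal L(Z\mid Z_{[i]})\ \text{ weakly},\quad 1\le i\le n.
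\]
\end{theorem}

By \cite{BBBE}, the laws of $Z^k$ then converge to $\pi$ in the adapted weak topology.

The idea of setting aside a small fraction of the marginals to absorb errors goes back to \cite{BJMPa}. Related corrections of the martingale constraint appear in \cite{BHP,CMS,MW}. Here the difficulty is to show that what is set aside remains consistent, although the wings of $\m^k$ are uncontrolled. This is the content of the next proposition.

\begin{proposition}\label{prop:reserve}
Let $(\mu,\lambda,\nu)$ be regular, let $(\mu^k,\lambda^k,\nu^k)$ be consistent markets converging to it, and let $\theta\in(0,1)$. There are $\delta\in(0,\theta)$ and measures $\mu^k_*\le\mu^k$, $\lambda^k_*\le\lambda^k$, $\nu^k_*\le\nu^k$, with masses tending to one, such that the following holds for large $k$. If $(\mu',\lambda',\nu')$ is balanced, has mass at least $1-\theta-\delta$, and satisfies
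\begin{equation}\label{eq:dominated}
\mu'\le(1-\theta)\mu^k_*,\qquad\lambda'\le(1-\theta)\lambda^k_*,\qquad\nu'\le(1-\theta)\nu^k_*,
\end{equation}
then $(\mu^k-\mu',\lambda^k-\lambda',\nu^k-\nu')$ is consistent.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:reserve}}

Throughout this subsection $(\mu,\lambda,\nu)$ is regular. Given $\rho>1$ and $h>0$, we call a corridor
\begin{itemize}
\item \emph{outer} if $r<1/\rho$ or $l>\rho$;
\item \emph{wide} if $l<1/\rho$ and $r>\rho$;
\item \emph{short} if it is not outer and $r-l<h$.
\end{itemize}
The remaining corridors form a compact set $\mathcal C(\rho,h)\subset\mathcal A$.

For a compact interval $B_0\subset I$ and $R_0>0$ we write
\[
Q=B_0\times[0,R_0],\qquad L=\{(x,v):x\in B_0\text{ or }v\le R_0\},
\]
and for $(l,r)\in\mathcal A_\circ$ we set
\[
E(l,r)=\int(R_0-t_{l,r})^+\,d\mu+\int v\,\1_{\{v\ge\min_{B_0}t_{l,r}\}}\,\lambda(dv).
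\]
The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:tails}
Given $B_0$, $R_0$ and $\vartheta>0$, there are $\rho$ and $h$ with the following properties.
\begin{enumerate}[(a)]
\item For outer and for short corridors, $\int g^+\,d\eta\le\vartheta\int g(y,0)^+\,\nu(dy)$ whenever the marginals of $\eta$ are dominated by $\mu$ and $\lambda$.
\item For wide corridors in $\mathcal A_\circ$, we have $t\ge0$ on $B_0$ and $E(l,r)\le\vartheta\,\nu(t^-)$.
\item If $\nu(t^-)\to0$ along a sequence of wide corridors in $\mathcal A_\circ$, then $(l,r)\to(0,\infty)$. Whenever $(l,r)\to(0,\infty)$ in $\mathcal A_\circ$, we have $t_{l,r}\to\infty$ locally uniformly on $I$.
\end{enumerate}
\end{lemma}

We need a way to move mass into $L$ without changing marginals. Let $0\le\sigma\le\eta$ with $\|\sigma\|\le(\eta-\sigma)(Q)$. Let $\sigma'$ be the multiple of $(\eta-\sigma)|_Q$ which has the same mass as $\sigma$. With subscripts denoting marginals, define
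\[
\eta^\sigma=\eta-\sigma-\sigma'+\frac{\sigma_1\otimes\sigma'_2+\sigma'_1\otimes\sigma_2}{\|\sigma\|},
\]
and $\eta^0=\eta$. Then $\eta^\sigma$ has the same marginals as $\eta$, the added mass lies in $L$, and $\|\eta^\sigma-\eta\|\le4\|\sigma\|$. Furthermore
\begin{equation}\label{eq:exchange}
\int(v-t(x))^+\,d\eta^\sigma\le\int(v-t(x))^+\,d(\eta-\sigma)+\int(R_0-t)^+\,d\sigma_1+\int\big(v-\min_{B_0}t\big)^+\,\sigma_2(dv).
\end{equation}

Call $\eta\in\Pi(\mu,\lambda)$ \emph{strict} if $G(\eta,\nu)>0$ on all of $\mathcal A$.

\begin{lemma}\label{lem:L}
For suitable $B_0$ and $R_0$ there is a strict $\eta_0$ with $\eta_0(\inter L)=1$ and $\eta_0(\inter Q)>1/2$, interiors being taken in $I\times\R_+$.
\end{lemma}

\begin{proof}
By irreducibility and continuity, each corridor has a neighbourhood on which $G>0$ for some calibrated model. Countably many of these neighbourhoods cover $\mathcal A$, and a mixture of the corresponding models gives a strict $\eta$. Fix $Q$ with $\eta(Q)>1/2$.

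First apply Lemma \ref{lem:tails} with $\vartheta=1/2$, and let $0<\eps<1/4$. Part (a) gives $G(\eta^{\eps\eta},\nu)>0$ on outer and short corridors. On wide corridors in $\mathcal A_\circ$, \eqref{eq:exchange} and (b) give
\[
\int g^-\,d\eta^{\eps\eta}\le(1-\eps/2)\int g(y,0)^-\,\nu(dy).
\]
By continuity this holds on all wide corridors, so $G>0$ there too. On the compact set $\mathcal C(\rho,h)$ we have $G(\eta^{\eps\eta},\nu)>0$ for small $\eps$. Fix such an $\eps$, so that $\eta^{\eps\eta}$ is strict.

Next apply Lemma \ref{lem:tails} with $\vartheta=\eps/2$, which gives new values of $\rho$ and $h$. Put
\[
L_j=\{1/j\le x\le j\}\cup\{v\le j\},\qquad\sigma^j=\eps\eta+(1-\eps)\eta|_{L_j^c}.
\]
For large $j$ the measure $\eta^{\sigma^j}$ is defined and concentrated on $L_j$. For wide corridors the right-hand side of \eqref{eq:exchange} is at most $(1-\eps)\nu(t^-)+E(l,r)\le(1-\eps/2)\nu(t^-)$. Thus $G(\eta^{\sigma^j},\nu)>0$ outside $\mathcal C(\rho,h)$, as before. Since $\eta^{\sigma^j}\to\eta^{\eps\eta}$, the same holds on $\mathcal C(\rho,h)$ for large $j$. Take $\eta_0=\eta^{\sigma^j}$ for such a $j$, and enlarge $B_0$ and $R_0$.
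\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reserve}]
\emph{Step 1: small values of the VIX.} In the first case of (W3), put $\eps_k=v_*$. In the second, let $\eps_k\to0$ exceed the L\'evy distances from $\lambda^k$ to $\lambda$ and from $\nu^k$ to $\nu$. Choose a model calibrated to $(\mu^k,\lambda^k,\nu^k)$ and remove its restriction to $\{V\le\eps_k\}$. The removed part is a model whose mass tends to zero, and it can be added back at the end. From now on $\mu^k,\lambda^k,\nu^k$ denote the marginals of what remains, and $\eta^k$ denotes its $(X,V)$-marginal. The limits are unchanged.

We claim the following. If $(l_k,r_k)\to(x_0,x_0)$ with $x_0\in I$, possibly along a subsequence, and $t_k=t_{l_k,r_k}$, then eventually
\begin{equation}\label{eq:short}
\int(t_k(x)-v)^+\,d\eta\le\theta\,\nu^k(t_k^+)\quad\text{for all $\eta$ with second marginal at most }\lambda^k.
\end{equation}
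Indeed, let $d_k=r_k-l_k$. Since $t_k''=-1/x^2$, there is a constant $K$ such that $t_k\le Kd_k^2$ everywhere and $t_k\ge d_k^2/K$ on the middle third $M_k$ of the corridor. If $Kd_k^2\le\eps_k$, the left-hand side vanishes; this settles the first case of (W3). Otherwise the original VIX marginal gives $[0,Kd_k^2]$ a mass of at most $\lambda([0,2Kd_k^2])+Kd_k^2=o(d_k)$. This also bounds the removed mass, so $\nu^k(M_k)\ge cd_k$ for some $c>0$. The left-hand side of \eqref{eq:short} is therefore $o(d_k^3)$, while the right-hand side is at least $\theta cd_k^3/K$.

\medskip
\emph{Step 2: choice of the parameters.} Take $\eta_0,B_0,R_0$ from Lemma \ref{lem:L}, and then $\rho,h$ from Lemma \ref{lem:tails} with $\vartheta=\theta/4$. Choose $\eta_0^k\in\Pi(\mu^k,\lambda^k)$ converging to $\eta_0$. The functions $G(\theta\eta_0^k,\theta\nu^k)$ converge uniformly on $\mathcal C(\rho,h)$ to a positive function. By uniform integrability there are $0<\delta\le\theta/30$ and $c_0>0$ such that, for large $k$,
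\begin{equation}\label{eq:core}
G(\hat\eta,\hat\nu)\ge c_0\quad\text{on }\mathcal C(\rho,h)
\end{equation}
whenever the marginals of $\hat\eta$ are dominated by $\mu^k$ and $\lambda^k$, $\hat\nu\le\nu^k$, $\|\hat\eta-\theta\eta_0^k\|\le40\delta$ and $\|\hat\nu-\theta\nu^k\|\le2\delta$.

By a diagonal argument, it suffices to fix $\delta'\in(0,\delta]$ and to find $\mu^k_*,\lambda^k_*,\nu^k_*$ with the required property which, for large $k$, miss a mass of at most $\delta'$.

Choose a compact interval $B\supset B_0$ whose interior has mass greater than $1-\delta'/2$ under $\mu$ and $\nu$. By Lemma \ref{lem:tails}(c), $\nu(t^-)$ is bounded away from zero over the wide corridors in $\mathcal A_\circ$ with $\min_Bt<R_0$. Hence we can choose $R>R_0$ such that $\lambda([R,\infty))<\delta'/2$ and
\begin{equation}\label{eq:R}
\int_{[R,\infty)}v\,\lambda(dv)\le\frac\theta4\,\nu(t^-)
\end{equation}
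for all these corridors.

Call a corridor in $\mathcal A_\circ$ \emph{high} if $t\ge R_0$ on $B$ and $t\ge R$ on $B_0$. Then \eqref{eq:R} holds for every wide corridor in $\mathcal A_\circ$ which is not high, because for $\min_{B_0}t<R$ it follows from Lemma \ref{lem:tails}(b). Using (c) again, choose a compact interval $B'\supset B$ such that the same corridors satisfy
\begin{equation}\label{eq:B}
R\,\mu(I\setminus\inter B')\le\frac\theta4\,\nu(t^-).
\end{equation}
Let $\mu^k_*,\lambda^k_*$ be the marginals of $\eta^k|_{B\times[0,R]}$, and let $\nu^k_*=\nu^k|_B$. For large $k$ they miss a mass of at most $\delta'$.

\medskip
\emph{Step 3: a coupling of the remaining marginals.} Let $k$ be large and $(\mu',\lambda',\nu')$ be as in the statement. The measure $\hat\nu^k=\nu^k-\nu'$ dominates $\theta\nu^k$, equals $\nu^k$ outside $B$, and satisfies $\|\hat\nu^k-\theta\nu^k\|\le2\delta$.

By \eqref{eq:dominated}, the marginals of
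\[
\theta\,\frac{d\mu^k_*}{d\mu^k}(x)\,\frac{d\lambda^k_*}{d\lambda^k}(v)\,\eta_0^k(dx,dv)
\]
are dominated by $\mu^k_*-\mu'$ and $\lambda^k_*-\lambda'$. This measure is within $2\delta$ of $\theta\eta_0^k$. Complete it to a coupling of $\mu^k_*-\mu'$ and $\lambda^k_*-\lambda'$, which adds a mass of at most $4\delta$. Then add the restriction of $\eta^k$ to the complement of $B\times[0,R]$. We obtain
\[
\xi\in\Pi(\mu^k-\mu',\lambda^k-\lambda')\quad\text{with}\quad\|\xi-\theta\eta_0^k\|\le7\delta.
\]
Let $\sigma$ be the restriction of $\xi$ to $(B'\times[0,R])\setminus L$. Since $\eta_0^k(L^c)\to0$ and $\eta_0^k(Q)>1/2$, we have $\|\sigma\|\le8\delta\le(\xi-\sigma)(Q)$. Define $\hat\eta^k=\xi^\sigma$. It has the following properties.
\begin{enumerate}[(i)]
\item The pair $(\hat\eta^k,\hat\nu^k)$ satisfies \eqref{eq:core}.
\item Outside $B'\times[0,R]$ we have $\hat\eta^k=\eta^k$. Inside this set, $\hat\eta^k$ is concentrated on $L$.
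\item $G(\hat\eta^k,\hat\nu^k)\ge0$ for every high corridor.
\end{enumerate}
To see (iii), note that $(v-t(x))^+$ vanishes on $L\cap(B\times[0,R])$. Outside $B\times[0,R]$, the measure $\hat\eta^k$ is obtained from $\eta^k$ by replacing some values $v>R_0$ by values at most $R_0$. Since $t^-=0$ on $B$, we get
\[
\int(v-t(x))^+\,d\hat\eta^k\le\int(v-t(x))^+\,d\eta^k\le\nu^k(t^-)=\hat\nu^k(t^-).
\]

\medskip
\emph{Step 4: verification.} Suppose that the assertion fails for infinitely many $k$. For these $k$ and the offending triples, Proposition \ref{prop:criterion} gives $(l_k,r_k)\in\mathcal A_\circ$ with $G_{l_k,r_k}(\hat\eta^k,\hat\nu^k)<0$. By (iii), none of these corridors is high. Pass to a subsequence along which $\hat\eta^k\to\hat\eta$, $\hat\nu^k\to\hat\nu\ge\theta\nu$ and $(l_k,r_k)\to(l,r)\in[0,\infty]^2$.

The case $l=r\in I$ is excluded by \eqref{eq:short}. If $l=r\in\{0,\infty\}$, the corridors eventually miss $B'$. Then $G_{l_k,r_k}(\hat\eta^k,\hat\nu^k)=G_{l_k,r_k}(\eta^k,\nu^k)\ge0$ by (ii), which is impossible. If $(l,r)=(0,\infty)$, the corridors are eventually high. Hence $(l,r)\in\mathcal A$, and $G_{l,r}(\hat\eta,\hat\nu)\le0$.

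By (i) and Lemma \ref{lem:tails}(a), the corridor $(l,r)$ must be wide. So are the $(l_k,r_k)$ for large $k$. By (ii), $\hat\eta$ is concentrated on the closed set $L\cup\{v\ge R\}\cup\{x\notin\inter B'\}$. On this set
\[
(v-t(x))^+\le(R_0-t(x))^++v\1_{\{v\ge\min_{B_0}t\}}+v\1_{\{v\ge R\}}+R\1_{\{x\notin\inter B'\}}.
\]
Take $t=t_{l_k,r_k}$ and integrate against $\hat\eta$. Lemma \ref{lem:tails}(b), \eqref{eq:R} and \eqref{eq:B} give
\[
\int g_{l_k,r_k}^-\,d\hat\eta\le\frac{3\theta}4\int g_{l_k,r_k}(y,0)^-\,\nu(dy).
\]
Letting $k\to\infty$, we find $G_{l,r}(\hat\eta,\hat\nu)\ge\frac\theta4\int g_{l,r}(y,0)^-\,\nu(dy)>0$, a contradiction.
\end{proof}

\subsection{Proofs of the stability theorems}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
We first treat one period, with an additional variable $U$ which represents the past. Write $\omega=(u,x,v)$. Let $\tilde\pi^k=\bar\eta^k(d\omega)\,\tilde\pi^k_\omega(dy)$ be laws of $(U,X,V,Y)$ under which $X,V,Y$ have laws $\mu^k,\lambda^k,\nu^k$, and assume
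\[
\int\Big|\int\gamma\,d\tilde\pi^k_\omega-w(x,v)\Big|\,\bar\eta^k(d\omega)\to0.
\]
We look for $\pi^k$ with the same laws of $(U,X)$, of $V$ and of $Y$, such that $\E[\gamma(Y)\mid U,X,V]=w(X,V)$ and $\|\pi^k-\tilde\pi^k\|\to0$.

Fix $\theta\in(0,1)$ and take $\delta,\mu^k_*,\lambda^k_*,\nu^k_*$ from Proposition \ref{prop:reserve}. Since $\lambda(\{0\})=0$, there is a compact set $K\subset I\times I$ with $\tilde\pi^k((X,V)\notin K)\le\delta/2$ for large $k$.

The set $w(K)$ lies in the interior of the convex hull of $\gamma(I)$. So for some $\eps_0>0$, its closed $\eps_0$-neighbourhood $N$ lies in the interior of a polygon with vertices $\gamma(y_j)$. Condition $\nu^k_*$ on small fixed open intervals around the $y_j$. Their masses stay bounded away from zero, because $\nu$ has full support. Mixing these conditional laws gives, for large $k$, probability kernels $(q^k_z)_{z\in N}$ with
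\[
\int\gamma\,dq^k_z=z,\qquad q^k_z\le M\nu^k_*,
\]
where $M$ does not depend on $k$ or $z$.

Define
\[
\kappa^k_\omega=\frac{d\nu^k_*}{d\nu^k}\,\tilde\pi^k_\omega,\qquad e^k(\omega)=\int\big(\gamma(y)-w(x,v)\big)\,\kappa^k_\omega(dy),\qquad b^k=\frac{|e^k|}{\eps_0}.
\]
By uniform integrability, $\bar\eta^k(b^k)\to0$. Put $z^k(\omega)=w(x,v)-\eps_0e^k/|e^k|$, with $0/0=0$, and
\[
\pi'^k=\frac{1-\theta}{1+M\bar\eta^k(b^k)}\ \1_K(x,v)\,\frac{d\mu^k_*}{d\mu^k}(x)\,\frac{d\lambda^k_*}{d\lambda^k}(v)\ \bar\eta^k(d\omega)\ \frac{\kappa^k_\omega+b^k(\omega)\,q^k_{z^k(\omega)}}{1+b^k(\omega)}(dy).
\]
The last factor has mass at most one and integrates $\gamma(y)-w(x,v)$ to zero. Hence $\pi'^k$ satisfies the conditional constraint exactly, and its marginals are balanced and satisfy \eqref{eq:dominated}. Also $\|\pi'^k-(1-\theta)\tilde\pi^k\|\le\delta/2+o(1)$.

By Proposition \ref{prop:reserve}, for large $k$ the unused parts of $\mu^k,\lambda^k,\nu^k$ are the marginals of a model. Extend this model by drawing $U$ given $X$ according to the unused part of the law of $(U,X)$, conditionally independently of $(V,Y)$. Adding the result to $\pi'^k$ gives an exact solution $\pi^k$ with $\limsup_k\|\pi^k-\tilde\pi^k\|\le2\theta+\delta\le3\theta$. A diagonal argument in $\theta$ settles the one-period case.

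For $n$ periods we correct the periods in turn. Suppose that the current laws have marginals $\m^k$, satisfy \eqref{eq:constraints} in the periods before $i$, and are at distance $o(1)$ from $\tilde\pi^k$. The error in period $i$ equals
\[
\sup_{|\phi|\le1}\E\big[\phi(Z_{[i]})\cdot(\gamma(S_{i+1})-w(S_i,V_i))\big].
\]
By uniform integrability it still tends to zero. Apply the one-period case with $U=Z_{[i-1]}$. This leaves the law of $(Z_{[i-1]},S_i)$ unchanged, and with it the earlier constraints. Couple the old and the new versions of $(Z_{[i]},S_{i+1})$ so that they agree with probability tending to one, and keep the old later coordinates. The resulting laws have marginals $\m^k$, and the induction proceeds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
We first perturb the coordinates separately, as in the shadow construction of \cite{EN}. Let $Z\sim\pi$. Using quantile couplings, define each coordinate of $\tilde Z^k$ as a function of the same coordinate of $Z$ and of noise independent of $Z$. Then $\tilde Z^k$ has marginals $\m^k$ and converges to $Z$ in probability. By uniform integrability, $\gamma(\tilde S^k_i)\to\gamma(S_i)$ and $\tilde V^k_i\to V_i$ in $L^1$.

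Let $\phi(Z)$ be integrable and write $H(Z_{[i]})=\E[\phi(Z)\mid Z_{[i]}]$. By the independence of the noise,
\begin{equation}\label{eq:cond}
\E[\phi(Z)\mid\tilde Z^k_{[i]}]=\E[H(Z_{[i]})\mid\tilde Z^k_{[i]}]\to H(Z_{[i]})\quad\text{in }L^1.
\end{equation}
The convergence is clear for bounded continuous $H$, and follows in general by density. Taking $\phi(Z)=\gamma(S_{i+1})-w(S_i,V_i)$ shows that the laws $\tilde\pi^k$ of $\tilde Z^k$ satisfy $\err(\tilde\pi^k)\to0$.

Let $\pi^k$ be given by Theorem \ref{thm:repair}, and realise $Z^k\sim\pi^k$ with $\PP(Z^k\ne\tilde Z^k)\to0$. Let $\phi$ be bounded and continuous. Denote by $H^k$ and $\tilde H^k$ its conditional expectations given $Z_{[i]}$ under $\pi^k$ and $\tilde\pi^k$. Then
\[
\int|H^k-\tilde H^k|\,d\pi^k=\int\operatorname{sgn}(H^k-\tilde H^k)\,(\phi-\tilde H^k)\,d(\pi^k-\tilde\pi^k)\le2\sup|\phi|\,\|\pi^k-\tilde\pi^k\|.
\]
With \eqref{eq:cond}, this gives $\E[\phi(Z^k)\mid Z^k_{[i]}]\to\E[\phi(Z)\mid Z_{[i]}]$ in $L^1$. We conclude by letting $\phi$ run through a countable convergence-determining family.
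\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We use \cite[Proposition A.12(b)]{BJMP}. It states that on Polish spaces, with continuous weights $f_1,f_2\ge1$, the map $\pi\mapsto\int C(z,\pi_z)\,\pi(dz,dy)$ is lower semicontinuous for weak convergence together with convergence of the integrals of $f_1(z)+f_2(y)$. The hypotheses are that $C$ is lower semicontinuous, convex in the measure argument, and bounded below by a negative multiple of $f_1(z)+p(f_2)$. They hold for each $C_i$.

Models whose marginals converge form a relatively compact sequence. The constraints \eqref{eq:constraints} pass to the limit, since they can be tested against bounded continuous functions. Hence the infima are attained. Moreover, every accumulation point of minimisers for $\m^k$ is calibrated to $\m$, and its cost is at most the lower limit of the values along the subsequence.

It remains to show that $\limsup_kP_C(\m^k)\le P_C(\m)$. Let $\pi\in\mathcal M(\m)$ and take $Z^k$ from Theorem \ref{thm:approx}. As the variables $f(S^k_{i+1})$ are uniformly integrable, the conditional laws of $S^k_{i+1}$ converge in probability in $\mathcal P_f(I)$. So the random costs converge in probability. By the growth bound they are uniformly integrable, and the cost of $\mathcal L(Z^k)$ tends to that of $\pi$.
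\end{proof}

\subsection{Proof of the stability at Heston smiles}

\begin{proof}[Proof of Corollary \ref{cor:heston}]
It suffices to treat the period $[T_1,T_2]$. The process $S$ is a martingale \cite{AP}, and
\[
V_1=\bar u\,(\tau/2-\beta)+\beta u_{T_1},\qquad\text{where }\beta=\frac{1-e^{-\kappa\tau}}{2\kappa}<\frac\tau2 .
\]
This gives (W3). Given the past at $T_1$ and the path of $W'$, the variable $\ln S_{T_2}$ is a non-degenerate Gaussian. Hence the conditional laws have full support, and the triple is irreducible.

Let $b_\pm(T)=\sup\{b:\E[S_T^{\pm b}]<\infty\}$. We use two published facts for $-1<\varrho\le0$. First, $b_\pm(T)\in(0,\infty)$, and the moment of order $\pm b_\pm(T)$ explodes exactly at time $T$ \cite{AP,FGGS}. In particular $b_\pm$ are strictly decreasing. Second, the density of $\ln S_T$ at $\pm s$ equals $\exp(-(b_\pm(T)+o(1))s)$ as $s\to\infty$; see \cite{FGGS} and \cite[Chapter 6]{Gul}. Together these give (W1) and the parts of (W2) which concern $X$, for $q$ close to one.

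It remains to show that $V_1$ has an exponential moment of order larger than $b_-(T_2)$. For $0<b<b_-(T_2)$, the solution of the Riccati equation for $\E[S_t^{-b}]$,
\[
\psi'=\tfrac12b(b+1)-(\kappa+\varrho\sigma b)\psi+\tfrac12\sigma^2\psi^2,\qquad\psi(0)=0,
\]
is finite and nonnegative on $[0,T_2]$. As $\varrho\le0$, we have $\psi'\ge\frac12b(b+1)-\kappa\psi$, so $\psi(\tau)\ge b(b+1)\beta$. We also have $\psi'\ge-\kappa\psi+\frac12\sigma^2\psi^2$. By comparison with $\psi(\tau+\cdot)$, the solution of $\chi'=-\kappa\chi+\frac12\sigma^2\chi^2$ with $\chi(0)=b(b+1)\beta$ is finite on $[0,T_1]$. This is the Riccati equation for $\E[e^{\chi(0)u_t}]$. Hence $\E[e^{b(b+1)V_1}]<\infty$, and we let $b\uparrow b_-(T_2)$.
\end{proof}

\subsection{Proof of the instability}

By a \emph{bump} at a point we mean a probability measure with a $C^\infty$ density supported in a small compact interval near that point. We build conditional laws as follows. Suppose that $w(x_0,v_0)$ is interior to a triangle with vertices $\gamma(y_1),\gamma(y_2),\gamma(y_3)$. Let $p_j$ be bumps close enough to $y_j$, let $(x,v)$ be close to $(x_0,v_0)$, and let $\varsigma$ be a measure with $\varsigma(f)$ small. Then there are unique $u_j>0$ such that
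\begin{equation}\label{eq:kernel}
\varsigma+u_1p_1+u_2p_2+u_3p_3
\end{equation}
has mass one and $\gamma$-mean $w(x,v)$. The $u_j$ solve an invertible $3\times3$ linear system, and are as close as we wish to the barycentric coordinates of $w(x_0,v_0)$.

\begin{proof}[Proof of Theorem \ref{thm:inst}]
\emph{Step 1: geometry.} For $j\ge1$ choose $l_j<x_j<r_j$ such that $t_j=t_{l_j,r_j}$ satisfies $t_j(x_j)=2j+2$. Let $\Delta_j$ be the triangle with vertices $\gamma(l_j),\gamma(x_j),\gamma(r_j)$. The points $w(x_j,2j)$ and $w(x_j,2j+1)$ are interior to $\Delta_j$. The barycentric coordinate of $w(x,v)$ at the vertex $\gamma(x_j)$ is
\begin{equation}\label{eq:bary}
\frac{t_j(x)-v}{2j+2}.
\end{equation}

For $j\ge2$ let $\bar x_j\in(l_j,x_j)$ satisfy $t_j(\bar x_j)=2j-2$. The point $w(\bar x_j,2j-1)$ is interior to a triangle $\Delta'_j$ whose vertices $\gamma(y)$ all have $y\notin[l_j,r_j]$. Indeed, take two values of $y$ just outside the endpoints and a third close to zero. Finally, let $\Delta_0$ be a triangle inscribed in $\gamma(I)$ which contains $w(1,1)$ in its interior.

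Since $t_{cl,cr}(cx)=t_{l,r}(x)$, each configuration can be rescaled. So we may assume that, for some sequence $s_j\uparrow\infty$, all points with index $j\ge1$ lie in $(s_{j-1},s_j)$, and those with index $0$ lie in $(0,s_0)$. Put $O=I\setminus\bigcup_j[l_j,r_j]$.

\medskip
\emph{Step 2: masses.} Fix a measure $\beta_0$ with a smooth density supported in $O$, which charges every neighbourhood of $0$ and of $\infty$, and has $\beta_0(f)$ small. Then choose $\theta_j>0$, $j\ge1$, with $\sum_j\theta_j(j+f(s_{j+1}))$ small. Set $\theta_0=0$ and $m=1-2\sum_j\theta_j$. We shall have $\nu\ge\beta_0$, while the tails of $\mu$ and $\lambda$ are controlled by the $\theta_j$. So we can make $\theta_j$ decrease fast enough for (W2) to hold with $q=2$.

For $j\ge2$ choose $x'_j$ near $\bar x_j$ with
\[
t_j(x'_j)=2j-2+\eps_j,\qquad0<\eps_j<\theta_j/\theta_{j-1}.
\]
For small $\eps_j$, the point $w(x'_j,2j-1)$ is interior to $\Delta'_j$, and $w(x'_j,2j-2)$ is interior to $\Delta_j$.

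Now take bumps $\alpha_0$ at $1$, $\alpha_j$ at $x_j$, $\alpha'_j$ at $x'_j$, and $\zeta_j$ at the integer $j$. These and all later bumps are taken narrow enough for the finitely many requirements involving each of them. In particular,
\begin{equation}\label{eq:gap}
t_j>\max\supp\zeta_{2j-2}\quad\text{on }\supp\alpha'_j.
\end{equation}
Define
\begin{align*}
\eta^\circ&=m\,\alpha_0\otimes\zeta_1+\sum_{j\ge1}\theta_j\big(\alpha_j\otimes\zeta_{2j}+\alpha'_{j+1}\otimes\zeta_{2j+1}\big),\\
\eta^\bullet&=m\,\alpha_0\otimes\zeta_1+\sum_{j\ge1}\theta_j\big(\alpha_j\otimes\zeta_{2j+1}+\alpha'_{j+1}\otimes\zeta_{2j}\big).
\end{align*}
These laws have the same marginals $\mu$ and $\lambda$. Both have smooth densities, and (W3) holds. We call $\alpha_0\otimes\zeta_1$ the central block.

\medskip
\emph{Step 3: two calibrated models.} Let $p_j$ be a bump at $x_j$, and let $p_j^-,p_j^+$ be bumps at $l_j,r_j$ supported in $O$. Let $\nu_0$ have a smooth positive density, chosen last and small enough for the uses of \eqref{eq:kernel} below. Put
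\[
\beta=\beta_0+\nu_0|_O+\sum_{j\ge1}(\theta_j+\theta_{j-1})(p_j^-+p_j^+).
\]
Extend $\eta^\circ$ to a model $\pi^\circ$ by using \eqref{eq:kernel} in the following way.
\begin{itemize}
\item On the central block, use bumps at the vertices of $\Delta_0$, and $\varsigma=\beta/m$.
\item On $\alpha_j\otimes\zeta_{2j}$, use $p_j$, bumps at $l_j$ and $r_j$ supported inside $(l_j,r_j)$, and $\varsigma=\nu_0|_{(l_j,r_j)}/\theta_j$.
\item On $\alpha'_j\otimes\zeta_{2j-1}$, use bumps at the vertices of $\Delta'_j$, and $\varsigma=0$.
\end{itemize}
Let $\nu$ be the law of $Y$ under $\pi^\circ$. It is the sum of $\beta_0$, $\nu_0$ and a locally finite combination of bumps, so its density is smooth and positive. No conditional law of $\pi^\circ$ charges both $(l_j,r_j)$ and $I\setminus[l_j,r_j]$.

For $\eta^\bullet$, use the bumps $p_j^-,p_j,p_j^+$ and $\varsigma=0$ on both $\alpha_j\otimes\zeta_{2j+1}$ and $\alpha'_j\otimes\zeta_{2j-2}$. Let $\nu^\circ$ and $\nu^\bullet$ be the contributions of the non-central blocks of $\eta^\circ$ and $\eta^\bullet$ to the law of $Y$. They have the same mass and the same integral of $\gamma$. By \eqref{eq:bary}, the coefficients of $p_j$ in $\nu^\circ$ and $\nu^\bullet$ are arbitrarily close to
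\[
\frac{2\theta_j}{2j+2}\qquad\text{and}\qquad\frac{\theta_j+\eps_j\theta_{j-1}}{2j+2},
\]
and the first number is larger. The coefficients of $p_j^\pm$ in $\nu^\bullet$ are at most $\theta_j+\theta_{j-1}$. Therefore
\[
\beta'=\beta+\nu^\circ-\nu^\bullet\ge\nu_0,
\]
and $\beta'$ has the same mass and the same integral of $\gamma$ as $\beta$. Replacing $\beta$ by $\beta'$ on the central block extends $\eta^\bullet$ to a model $\pi^\bullet$ calibrated to $(\mu,\lambda,\nu)$. On the central block its conditional laws have full support, so the triple is irreducible.

Let
\[
\Phi(x,v)=\min\big(1,\ (s_1-x)^+(v-5/2)^+\big).
\]
Then $\eta^\circ(\Phi)=0<\eta^\bullet(\Phi)$. The calibrated models form a compact convex set, so the prices of $\Phi$ form an interval $[0,c]$ with $c>0$.

\medskip
\emph{Step 4: the perturbation.} Given $k\ge1$, fix a compact interval $J\subset O\cap(k,\infty)$ with non-empty interior. Let $N$ be large, with $s_{N-1}>\max J$. Let $\chi\colon I\to[0,1]$ be smooth, equal to one on $(0,s_{N-1}]$ and to zero on $[s_N,\infty)$.

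In the definition of $\pi^\circ$, replace $\nu_0|_{(l_j,r_j)}$ by $\chi\nu_0|_{(l_j,r_j)}$, and $\beta$ by $\chi\beta+\varphi$. Here $\varphi$ is the linear combination of three fixed bumps in $J$ which restores the mass of $\beta$ and its integral of $\gamma$. The coefficients of $\varphi$ tend to zero as $N\to\infty$, so $\chi\beta+\varphi\ge0$ for large $N$.

We obtain a model whose $(X,V)$-law is still $\eta^\circ$. Its $Y$-law $\nu^k$ has a smooth density and equals $\nu$ on $(0,k]$. Since $\nu^k(\gamma)=\nu(\gamma)$, we have $\nu^k(f)=\nu(f)$, and so $\nu^k\to\nu$.

\medskip
\emph{Step 5: rigidity.} Consider the pairs
\[
(t,A)=\big(\ln(\cdot/s_N),(s_N,\infty)\big)\qquad\text{and}\qquad(t,A)=(t_j,\supp\alpha_j).
\]
In the model of Step 4, $t(Y)\ge0$ when $X\in A$, and $t(Y)\le0$ otherwise. Hence $\nu^k(t^+)=\int_{\{x\in A\}}(t(x)-v)\,d\eta^\circ$.

Let $\eta$ be the law of $(X,V)$ under any model calibrated to $(\mu,\lambda,\nu^k)$. The corridor inequality $\int(t(x)-v)^+\,d\eta\le\nu^k(t^+)$ implies
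\begin{equation}\label{eq:rigid}
\int_{\{x\in A\}}v\,d\eta\ \ge\ \int_{\{x\in A\}}v\,d\eta^\circ+\int_{\{x\notin A\}}(t(x)-v)^+\,d\eta .
\end{equation}
We show by downward induction on $j=N,\dots,1$ that
\begin{equation}\label{eq:induction}
\{X>s_j\}=\{V>2j+1/2\}\qquad\eta\text{-a.s.}
\end{equation}
Under $\eta^\circ$, the event $\{X>s_N\}$ already carries the largest values of $V$. So \eqref{eq:rigid} with $A=(s_N,\infty)$ gives the case $j=N$.

Assume \eqref{eq:induction} for some $j\ge2$, and take $A=\supp\alpha_j$. The largest values of $V$ still available are those of $\zeta_{2j}$, and $\eta^\circ$ assigns exactly these to $A$. By \eqref{eq:rigid}, $\eta$ does the same, and moreover $V\ge t_j(X)$ almost surely on $\{X\notin A\}$. In view of \eqref{eq:gap}, $X\in\supp\alpha'_j$ then forces $V\in\supp\zeta_{2j-1}$. These two events have the same probability, so they coincide. This is \eqref{eq:induction} for $j-1$.

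The case $j=1$ says that $\eta(\Phi)=0$.
\end{proof}

\begin{remark}
The approximating triples can be made irreducible as well. Replace $\nu^k$ by $(1-\eps)\nu^k+\eps\nu$. By compactness the upper price of $\Phi$ tends to zero with $\eps$, so the discontinuity persists for suitable $\eps=\eps(k)$.
\end{remark}

\begin{remark}\label{rem:atoms}
Without irreducibility, stability already fails for finitely supported marginals with $V>0$. For these (W1)--(W3) hold trivially, if $a=o(b)$ is read as $a\le\eps b$ eventually for each $\eps>0$.

Let $t=t_{l,r}$ and choose $x_1\in(l,r)$ with $t'(x_1)\ne0$. Put $v_2=t(x_1)$ and $v_1=v_2/2$, and take $x_2$ near $x_1$ with $t(x_2)>v_2$. The four points $w(x_i,v_j)$ lie in the triangle with vertices $\gamma(l),\gamma(x_1),\gamma(r)$. Let $\mu$ and $\lambda$ be uniform on $\{x_1,x_2\}$ and $\{v_1,v_2\}$, and let $\nu$ be the law on $\{l,x_1,r\}$ which balances them. Every coupling of $\mu$ and $\lambda$ extends to a calibrated model. Now replace $v_2$ by $v_2+1/k$ and rebalance $\nu$. For large $k$, the point $w(x_1,v_2+1/k)$ is the only one to leave the triangle, and exactly one coupling survives.
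\end{remark}

\subsection{Proof of the monotonicity principle}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
We use the sampling argument of \cite{BJMP}. Let $(x_j,v_j,p_j)$ be independent copies of $(X,V,\mathcal L(Y\mid X,V))$. Their empirical markets are consistent. By the law of large numbers, almost surely they converge to $(\mu,\lambda,\nu)$, and the empirical costs converge to the cost of the model. By $C$-monotonicity and Theorem \ref{thm:stab}, this cost is at most $P_C(\mu,\lambda,\nu)$.

For the second claim, let $\Gamma$ consist of the points $(x,v,\pi^\circ_{x,v})$ with $(x,v)\in\supp\eta^\circ$. Consider the empirical model of finitely many such points. Step 5 above applies to it, because the argument does not depend on the masses of the blocks, and \eqref{eq:induction} is trivial for large $j$. So $\Phi$ vanishes under every model with the same marginals, and $\Gamma$ is $(-\Phi)$-monotone. Yet $\pi^\circ$ is not optimal, since $\pi^\bullet(\Phi)>0$.
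\end{proof}

\appendix
\section{Appendix}

\subsection{Sufficiency of the corridor inequalities}

Testing against positive parts of affine functions defines the lift zonoid order \cite{KM}, which is in general weaker than the convex order. The proof below shows that the two agree in our situation, because the larger measure lies on a strictly convex plane curve.

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
We first show that every affine $\varphi(x,z)=cz+dx+e$ satisfies
\begin{equation}\label{eq:hinge}
\int(\varphi\circ w)^+\,d\eta\le\int(\varphi\circ\gamma)^+\,d\nu .
\end{equation}
By continuity, $G\ge0$ on $\mathcal A$. By balance, \eqref{eq:hinge} is invariant under $\varphi\mapsto-\varphi$. For $c=0$ it is therefore trivial or given by some $g_{0,r}$, and we may assume $c>0$. If $d<0$, then either $\varphi\circ w\le0$ or $\varphi\circ w$ is a positive multiple of some $g_{l,r}$. If $d\ge0$, then $\varphi=c(z-\ln l)+d(x-l)$ for some $l\in I$. In this case $\varphi^+\le c(z-\ln l)^++d(x-l)^+$, with equality on $\gamma(I)$, and \eqref{eq:hinge} follows.

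Next we reduce to a compact set. On the closed convex set $H=\{(x,z):x>0,\ z\le\ln x\}$ we have $\omega(x,z):=x-z\ge1$. The projective map $\Psi=(1,x)/\omega$ sends $H$ to a bounded convex set. Let $D$ be its closure. The points $\Psi(\gamma(y))$ are extreme in $D$. Let $\eta'$ and $\nu'$ be the images under $\Psi$ of $\omega\cdot w_\#\eta$ and $\omega\cdot\gamma_\#\nu$. The relation $\varphi=\omega\cdot(\varphi'\circ\Psi)$ is a bijection between affine functions. So $\eta'$ and $\nu'$ agree on affine functions and are ordered on their positive parts.

Let $\phi$ be a maximum of finitely many affine functions, and let $P\supset D$ be a convex polygon. Move $\nu'$ to the vertices of $P$ by a martingale kernel, and call the result $\nu_P$. Let $\phi_P\ge\phi$ be the largest convex function on $P$ which agrees with $\phi$ at the vertices. It is affine on the cells of a subdivision of $P$ by non-crossing diagonals. The jump of its gradient across a diagonal is removed by subtracting the positive part of an affine function which vanishes on that diagonal. Thus $\phi_P$ is an affine function plus a sum of such positive parts, and
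\[
\eta'(\phi)\le\eta'(\phi_P)\le\nu'(\phi_P)\le\nu_P(\phi_P)=\nu_P(\phi).
\]
Let $P\to D$ in the Hausdorff distance. Any limit of the martingale couplings of $\nu'$ and $\nu_P$ starts at extreme points of $D$ and ends in $D$, so it is the identity coupling. Hence $\nu_P\to\nu'$ and $\eta'(\phi)\le\nu'(\phi)$.

Undoing the projective map, we see that $w_\#\eta$ and $\gamma_\#\nu$ are ordered on finite maxima of affine functions, and hence in convex order. Strassen's theorem \cite{St} provides a martingale coupling of these measures on $\R^2$. Since $w$ and $\gamma$ are injective, it defines the required model.
\end{proof}

\subsection{Estimates for outer, short and wide corridors}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
We begin with (b) and (c). As $(l,r)\to(0,\infty)$ we have $al\to0$ and $ar\to\infty$. Also
\[
t(x)=\ln x+\frac{r-x}{r-l}\ln\frac1l-\frac{x-l}{r-l}\ln r=(1+o(1))\ln\frac1l
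\]
locally uniformly in $x$. This proves the second claim of (c) and the first claim of (b).

Take $\rho$ so large that wide corridors satisfy $al\le1/2$ and $ar\ge2$. Then $-t(y)\ge\frac12\ln(l/y)$ for $y\le l$, and $-t(y)\ge\frac a2(y-r)$ for $y\ge r$. Hence
\begin{equation}\label{eq:lower}
\nu(t^-)\ge\frac12\,\E\ln^+\frac lY+\frac a2\,\E(Y-r)^+ .
\end{equation}
Since $a\ge2/r$ and $\nu$ has full support, this proves the first claim of (c).

Put $K=e^{R_0+1}$. For large $\rho$ we have $Kl<r/2$, $t(Kl)\ge R_0$ and $t(r/2)\ge R_0$. Using concavity and $-a\le t'(x)\le1/x$, we obtain
\[
(R_0-t(x))^+\le\ln^+\frac{Kl}x+a\Big(x-\frac r2\Big)^+ .
\]
By (W2), $\PP(X<Ky)=o(\PP(Y<y))$ as $y\to0$, and $\PP(X>y/2)=o(\PP(Y>y))$ as $y\to\infty$. Integrating these relations gives
\[
\E\ln^+\frac{Kl}X=o\Big(\E\ln^+\frac lY\Big),\qquad\E\Big(X-\frac r2\Big)^+=o\big(\E(Y-r)^+\big).
\]
Next fix $1<q'<q$ and put $s=\ln(1/l)$. For large $\rho$ we have $\min_{B_0}t\ge s/q'$. Since $(q-q')\,v\1_{\{v\ge s/q'\}}\le(qv-s)^+$, condition (W2) gives
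\[
\E\big[V\1_{\{V\ge\min_{B_0}t\}}\big]\le\frac{\E(qV-s)^+}{q-q'}=o\Big(\E\ln^+\frac lY\Big).
\]
With \eqref{eq:lower}, this proves (b) for all sufficiently large $\rho$.

For (a), use (W1) to enlarge $\rho$ so that $\mu\le\vartheta\nu$ outside $[1/\rho,\rho]$. We have $g(x,v)^+\le g(x,0)^+$, and the right-hand side vanishes outside $(l,r)$. This settles the outer corridors.

For $h<1/(2\rho)$, the short corridors lie in a fixed compact subset of $I$. With $d=r-l$, there is a constant $K'$ such that $t\le K'd^2$ everywhere and $t\ge d^2/K'$ on the middle third of the corridor. Thus
\[
\int(t(x)-v)^+\,d\eta\le K'd^2\,\lambda([0,K'd^2]).
\]
In the first case of (W3), this vanishes for small $h$. In the second it is $o(d^3)$, while $\nu(t^+)$ is at least a positive multiple of $d^3$. So (a) holds for small $h$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} L.~Andersen and V.~Piterbarg. Moment explosions in stochastic volatility models. \emph{Finance Stoch.} 11, 2007.

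\bibitem{BBBE} J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock and M.~Eder. All adapted topologies are equal. \emph{Probab. Theory Related Fields} 178, 2020.

\bibitem{BP} J.~Backhoff-Veraguas and G.~Pammer. Stability of martingale optimal transport and weak optimal transport. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{BHP} M.~Beiglb\"ock, M.~Hasenbichler and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758.

\bibitem{BJMPa} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti and G.~Pammer. Approximation of martingale couplings on the line in the weak adapted topology. arXiv:2101.02517.

\bibitem{BJMP} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti and G.~Pammer. Stability of the weak martingale optimal transport problem. arXiv:2109.06322.

\bibitem{BJ} M.~Br\"uckerhoff and N.~Juillet. Instability of martingale optimal transport in dimension $d\ge2$. arXiv:2101.06964.

\bibitem{CMS} G.~Carlier, H.~Malamut and M.~Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. Preprint, 2025.

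\bibitem{Che} C.~Che, H.~Lin, Y.~Yang, G.~Hu and L.~Fang. SPX-VIX risk computations via perturbed optimal transport. arXiv:2603.10857.

\bibitem{DH} S.~De Marco and P.~Henry-Labord\`ere. Linking vanillas and VIX options: a constrained martingale optimal transport problem. \emph{SIAM J. Financial Math.} 6, 2015.

\bibitem{EN} S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.} 54, 2022.

\bibitem{Er} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228.

\bibitem{FGGS} P.~Friz, S.~Gerhold, A.~Gulisashvili and S.~Sturm. On refined volatility smile expansion in the Heston model. \emph{Quant. Finance} 11, 2011.

\bibitem{Gul} A.~Gulisashvili. \emph{Analytically Tractable Stochastic Stock Price Models}. Springer, 2012.

\bibitem{Gu} J.~Guyon. Dispersion-constrained martingale Schr\"odinger problems and the exact joint S\&P 500/VIX smile calibration puzzle. \emph{Finance Stoch.} 28, 2024.

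\bibitem{GMN} J.~Guyon, R.~Menegaux and M.~Nutz. Bounds for VIX futures given S\&P 500 smiles. \emph{Finance Stoch.} 21, 2017.

\bibitem{JP} B.~Jourdain and G.~Pammer. An extension of martingale transport and stability in robust finance. arXiv:2304.09551.

\bibitem{KM} G.~Koshevoy and K.~Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli} 4, 1998.

\bibitem{MW} F.~Mattesini and J.~Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.

\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem{Wi} J.~Wiesel. Continuity of the martingale optimal transport problem on the real line. \emph{Ann. Appl. Probab.} 33, 2023.

\end{thebibliography}
\end{document}
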